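\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\title{A Short Proof of the Canonical Partition Theorem for the Primes of Logic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain} \newtheorem{theorem}{Theorem}[section]
\theoremstyle{plain} \newtheorem{lemma}{Lemma}[section]
\theoremstyle{plain} \newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition} \newtheorem{definition}{Definition}[section]

\begin{document}
\maketitle

\section{Introduction}
This paper gives a short proof of Feit's theorem \cite{Feit} on partitioning the primes of a Boolean (or \emph{logic}) function
\[f:\{0,1\}^n\rightarrow\{0,1\}.\]
We write `$*$' for AND, `$+$' for OR, and $x'$ for NOT $x$. A \emph{product} is an AND of factors $x$ or $x'$ in which no variable occurs twice.

\begin{definition}
A product is an \emph{implicant} of $f$ if $f=1$ wherever the product equals $1$. A \emph{prime} is an implicant whose set of factors is minimal under inclusion. A \emph{basis} is a set of primes whose sum is $f$.
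\end{definition}

The problem behind the theorem is a classical one.
\begin{quote}\emph{Let $C$ give every product a positive cost, and let the cost of a set be the sum of the costs of its members. Find a basis for $f$ of least cost.}\end{quote}

Feit records the consensus relationships of $f$ in a table and extracts from it, in rounds, sets $A_1,\dots,A_N$ called Independent Ancestor Sets. The Canonical Partition Theorem \cite[Theorem 5.3]{Feit} says that this procedure sorts the primes into
\begin{enumerate}
\item the Essential Primes, which lie in every basis;
\item the Unnecessary Primes, which lie in no minimum-cost basis, whatever the positive additive cost;
\item the disjoint sets $PS_i$ of primes in $A_i$, each with a table $TS_i$ that defines a separate minimization problem.
\end{enumerate}
The full statement is Theorem \ref{partition} below. We prove it for the same sets and tables as in \cite{Feit}, with all of the pruning steps included.

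The proof in \cite{Feit}, the only earlier one known to us, follows a minimum-cost basis through the rounds. Lemmas on the primes that generate an Ancestor Set lead to an exchange argument, the Ancestor Theorem. That theorem is applied again to each reduced table, and two further theorems account for the primes left over.

We follow an obstruction instead. A \emph{siphon} is a nonempty set of products that consensus operations cannot enter from outside, and a set of primes is a basis exactly when it meets every siphon. The tables change from round to round, but whether a set of surviving products is a siphon does not. The theorem then comes down to one observation, Lemma \ref{contact}.
\begin{quote}\emph{A siphon with no Essential Prime meets some $A_i$, and its intersection with the first $A_i$ that it meets is again a siphon.}\end{quote}
There is no exchange argument and no sequence of reduced minimization problems. The observation describes \emph{all} bases at once, so costs are needed only in the last lines of the proof. Every fact used is proved here.

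Siphons themselves are not new. Those of the full consensus table are, in dual form, the nonempty \emph{essential sets} of Boros, \v{C}epek, Kogan and Ku\v{c}era \cite{BCKK}, and the criterion in Lemma \ref{siphon}(a) is theirs; see \cite{BCK} for a related method of decomposing minimality proofs. To avoid a clash with Essential Primes we borrow the name used for Petri nets and reaction networks \cite{SS}. In logic programming the analogous sets are called unfounded, and localizing them in strongly connected parts of a dependency graph is a familiar idea; see \cite{GLL}. Saiedian and Spencer \cite{Saiedian} used a dependency graph, much as Feit does, to decompose the search for the keys of a database schema. What this paper contributes is the reduction of Feit's theorem to Lemmas \ref{invariance} and \ref{contact}.\footnote{The classical reductions of the prime implicant chart, by dominance and by splitting into blocks \cite{Coudert}, also separate the minimization problem. They do not refer to the $A_i$ or the $TS_i$, so they do not by themselves prove the theorem.}

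\section{Consensus Operations and Bases}
Suppose that exactly one variable $x$ is negated in one of the products $Y,Z$ and unnegated in the other. Their \emph{consensus} $Y\circ Z$ is the product of all their factors other than $x$ and $x'$. For a set $S$ of products, $Consensus(S)$ is the closure of $S$ under this operation. Wherever $Y\circ Z=1$, either $Y=1$ or $Z=1$. Hence $S$ and $Consensus(S)$ have the same sum.

\begin{definition}
$ALL$ is the consensus closure of the set of all primes of $f$. A prime is \emph{Essential} if it is not in the consensus closure of the other primes, and $E$ is the set of Essential Primes. The members of $Consensus(E)$ are \emph{free}.
\end{definition}

The next lemma is the consensus theorem of Blake \cite{Blake} and Quine \cite{Quine}. We include the standard proof.

\begin{lemma}\label{consensus}
A set $QS$ of primes is a basis if and only if $Consensus(QS)=ALL$.
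\end{lemma}
\begin{proof}
If $Consensus(QS)=ALL$, then $QS$ has the same sum as $ALL$, namely $f$.

Conversely, let $QS$ be a basis and $K=Consensus(QS)$. Say that $Y$ \emph{absorbs} $X$ if every factor of $Y$ is a factor of $X$. We show that every implicant $X$ is absorbed by a member of $K$, by induction on the number of variables missing from $X$. If none is missing, take a member of $QS$ that equals $1$ at the single point where $X=1$. If $x$ is missing, take $Y,Z\in K$ absorbing $x*X$ and $x'*X$ respectively. Either one of them absorbs $X$, or $Y\circ Z$ exists and absorbs $X$.

The members of $K$ are implicants, and a prime is absorbed by no implicant but itself. So $K$ contains every prime, and $K=ALL$.
\end{proof}

\section{Tables and Their Siphons}
A \emph{table} $T$ consists of a finite set $V(T)$ of products and a set of \emph{entries} $(X,Y,Z)$, with $X\in V(T)$ and $Y,Z\in V(T)\cup\{0\}$. Here $0$ is a placeholder, and the order of $Y$ and $Z$ is ignored. We call $X$ the \emph{head} of the entry. Those of $Y,Z$ that are not $0$ are \emph{parents} of the entry, and of $X$. The table is \emph{empty} if $V(T)$ is empty.

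\begin{definition}
A \emph{siphon} of $T$ is a nonempty set $U\subseteq V(T)$ such that every entry with its head in $U$ has a parent in $U$.
\end{definition}

\subsection{Cascades}
To \emph{delete} $X$, remove it from $V(T)$, discard the entries with head $X$, and write $0$ for $X$ in the others. The table $Cascade(S,T)$ is obtained by deleting the members of $S\subseteq V(T)$ and then, for as long as there is an entry $(X,0,0)$, deleting its head. The deleted products are \emph{covered} by $S$ in $T$.

\begin{lemma}[Cascade Lemma]\label{cascade}
A product of $T$ is not covered by $S$ if and only if it lies in a siphon of $T$ disjoint from $S$.
\end{lemma}
\begin{proof}
While all members of a siphon are present, none of them heads an entry $(X,0,0)$. So a siphon disjoint from $S$ never loses a member. Conversely, at the end every entry with a surviving head has a surviving parent. So the survivors, if there are any, form a siphon of $T$ disjoint from $S$.
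\end{proof}

Thus the order of the deletions is irrelevant, and $Cascade(S,T)$ is empty exactly when $S$ meets every siphon of $T$.

\subsection{The Full Table}
The \emph{full table} $T_f$ has $V(T_f)=ALL$, with an entry $(Y\circ Z,Y,Z)$ for each pair in $ALL$ that has a consensus. The set covered by $S$ in $T_f$ is $Consensus(S)$. A \emph{siphon}, with no table named, is a siphon of $T_f$.

\begin{lemma}[Siphon Lemma]\label{siphon}\leavevmode
\begin{enumerate}
\item[(a)] A set of primes is a basis if and only if it meets every siphon.
\item[(b)] Every basis contains $E$.
\item[(c)] A siphon disjoint from $E$ contains at least two primes.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) combines Lemmas \ref{consensus} and \ref{cascade}. By Lemma \ref{consensus}, a prime omitted from a basis is covered by the other primes, which gives (b). For (c), the siphon contains a prime $P$ by (a). Since $P\notin E$, the other primes cover $P$, so by Lemma \ref{cascade} one of them also lies in the siphon.
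\end{proof}

\subsection{Derived Tables and $triples(f)$}
Besides deletions, Feit's construction makes two kinds of changes to a table.
\begin{enumerate}
\item It drops \emph{useless} entries. These are the entries $(X,Y,Z)$ with $Y,Z\neq0$ for which $(X,Y,0)$ or $(X,Z,0)$ is also an entry.
\item It adds \emph{span entries} $(X,P,0)$, where $P$ is a prime and $X$ belongs to $Span(P)$, the set covered by $\{P\}$ in the table.
\end{enumerate}
A table obtained from $T_f$ by deletions and these changes is \emph{derived}. The starting table $triples(f)$ is obtained from $Cascade(E,T_f)$ by adding the span entries of certain primes\footnote{Feit uses the primes $P$ for which $Span(P)$ contains a second prime, is not properly contained in the span of another prime, and contains all parents of some entry with head $P$. We need only the fact that $f$ determines this selection.} and dropping the useless entries. Its products are the non-free members of $ALL$.

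\begin{lemma}[Invariance Lemma]\label{invariance}
The siphons of a derived table $T$ are exactly the siphons of $T_f$ that lie in $V(T)$.
\end{lemma}
\begin{proof}
We check that no change affects whether a set $U$ of surviving products is a siphon. Deleting a product outside $U$ keeps every entry with head in $U$, together with its parents in $U$. The condition that a useless entry places on $U$ follows from the condition placed by the shorter entry. A span entry $(X,P,0)$ excludes no siphon, since by Lemma \ref{cascade} a siphon that contains $X$ already contains $P$.
\end{proof}

We may therefore test whether $U$ is a siphon in any derived table that contains $U$, and we do so without further comment.

\section{Ancestor Sets}
\begin{definition}
The \emph{Ancestor Set} $Anc(X)$ of a product $X$ in a table is the smallest set that contains the parents of $X$ and the parents of each of its own members. It is \emph{Independent} if no Ancestor Set is a proper subset of it. A product is \emph{inactive} if it is a parent of no entry.
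\end{definition}

For an Ancestor Set $A$, the table $triples(A)$ is obtained by deleting all products outside $A$. Since $A$ contains the parents of its members, this keeps every entry with head in $A$ unchanged.

\subsection{The Iterative Construction}
The following is the procedure of \cite[Section 4.6]{Feit}. Start with $T=triples(f)$, and repeat this round until $T$ is empty.
\begin{enumerate}
\item Drop the useless entries. Then delete all inactive products, repeating until there are none.
\item Record all Independent Ancestor Sets $A$ of $T$, with their tables $triples(A)$.
\item Replace $T$ by $Cascade(AU,T)$, where $AU$ is the union of the sets just recorded.
\end{enumerate}
List the recorded sets as $A_1,\dots,A_N$, earlier rounds first and in any order within a round; $N=0$ is allowed. Let $TS_i$ be the table recorded with $A_i$, and let $PS_i$ be the set of primes in $A_i$. All of these tables are derived, and none contains a free product.

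\begin{lemma}\label{disjoint}
The construction terminates, and the $A_i$ are pairwise disjoint.
\end{lemma}
\begin{proof}
At step (2) every product $X$ heads an entry, since otherwise $\{X\}$ would be a siphon, contrary to Lemma \ref{siphon}(c). Every entry has a parent, since a cascade leaves no entry $(X,0,0)$ and neither adding span entries nor step (1) creates one. So Ancestor Sets are nonempty. A smallest one is Independent, and hence every round deletes a product.

If two sets recorded in one round share a product $X$, both contain $Anc(X)$, so both equal it. Sets from different rounds are disjoint because of step (3).\footnote{The same remarks reconcile our conventions with those of \cite{Feit}. A derived table with no Essential Prime is empty exactly when it has no entries. Also, each $A_i$ is a siphon, so it contains a prime $P$ and equals $Anc(P)$. Examining only the Ancestor Sets of primes therefore produces the same $A_i$.}
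\end{proof}

\subsection{Statement and Proof of the First Contact Lemma}
\begin{lemma}[First Contact Lemma]\label{contact}
Let $U$ be a siphon disjoint from $E$. Then $U$ meets some $A_i$, and for the least such $i$ the set $U\cap A_i$ is a siphon.
\end{lemma}
\begin{proof}
Follow the set $W=U\cap V(T)$ as the construction runs. At the start $W=U$, by Lemma \ref{cascade}. Until a recorded set meets it, $W$ remains a siphon:
\begin{itemize}
\item In step (1), take the deletions one at a time. Each leaves $W$ nonempty, by Lemma \ref{siphon}(c). The deleted product is a parent of no entry, so every remaining entry with head in $W$ keeps its parent in $W$.
\item In step (3), if $AU$ misses $W$, then no member of $W$ is deleted, by Lemma \ref{cascade}.
\end{itemize}
The table ends up empty, so some recorded set meets $W$. Let $A_i$ be the first, and consider $T$ and $W$ when it is recorded. An entry with head in $W\cap A_i$ has some parent in $W$ and all of its parents in $A_i$. Hence $W\cap A_i=U\cap A_i$ is a siphon.
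\end{proof}

\section{The Partition Theorems}
A \emph{cover} of $PS_i$ is a set $QS_i\subseteq PS_i$ such that $Cascade(QS_i,TS_i)$ is empty. By Lemmas \ref{cascade} and \ref{invariance}, this says that $QS_i$ meets every siphon contained in $A_i$. Let $Surplus$ be the set of non-free primes that lie in no $PS_i$.

\begin{theorem}[Basis Theorem]\label{basis}
A set $QS$ of primes is a basis for $f$ if and only if $E\subseteq QS$ and $QS\cap PS_i$ is a cover of $PS_i$ for every $i$.
\end{theorem}
\begin{proof}
A basis contains $E$ and meets every siphon, including those inside the $A_i$. Conversely, by Lemma \ref{contact}, every siphon contains either an Essential Prime or a siphon that lies inside some $A_i$. So a set with the stated properties meets every siphon and is a basis.
\end{proof}

\begin{theorem}[Canonical Partition, Feit]\label{partition}
The primes of any Boolean function $f$ have a partition
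\[E\cup PS_1\cup\dots\cup PS_N\cup(Unnecessary~Primes),\]
determined by $f$ up to the numbering of the $PS_i$, with the following properties.
\begin{enumerate}
\item Every basis contains the set $E$ of Essential Primes.
\item $PS_i$ is the set of primes in the Independent Ancestor Set $A_i$.
\item The sets $A_1,\dots,A_N$ are pairwise disjoint.
\item The Unnecessary Primes are the free primes outside $E$ and the primes in $Surplus$. For every positive additive cost function, no minimum-cost basis contains one.
\item The table $TS_i$ is determined by $f$ and holds all covering relationships within $A_i$. Precisely, for $S\subseteq A_i$ and $X\in A_i$, the set $S$ covers $X$ in $TS_i$ if and only if
\[X\in Consensus(E\cup PS_1\cup\dots\cup PS_{i-1}\cup S).\]
\item For every positive additive cost function $C$, the minimum-cost bases are exactly the sets
\[E\cup QS_1(C)\cup\dots\cup QS_N(C)\]
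in which each $QS_i(C)$ is a minimum-cost cover of $PS_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
The construction uses no costs and makes no choices apart from numbering, so $f$ determines the sets and the tables. The $A_i$ are disjoint by Lemma \ref{disjoint} and contain no free product. This gives the partition, (2), (3), and the description in (4). Part (1) is Lemma \ref{siphon}(b).

For (5), put $D=E\cup PS_1\cup\dots\cup PS_{i-1}\cup S$. By Lemma \ref{cascade}, we must show that $X$ lies in a siphon inside $A_i$ that misses $S$ if and only if it lies in a siphon that misses $D$. The forward direction holds because $D\cap A_i=S$. For the other, let $U$ be a siphon that contains $X$ and misses $D$, and let $A_j$ be the first recorded set that it meets, so that $j\le i$. By Lemma \ref{contact}, $U\cap A_j$ is a siphon, and so it contains a prime of $PS_j$. This forces $j=i$, and $U\cap A_i$ is the required siphon.

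Finally, Theorem \ref{basis} says that a basis consists of $E$, one cover of each $PS_i$, and an arbitrary set of Unnecessary Primes, all chosen independently. The parts are disjoint and the cost is positive and additive. So the cost is least exactly when the last part is empty and each cover has least cost. This proves (6) and the rest of (4).
\end{proof}

\section{A Consequence and an Example}
\subsection{The Ancestor Theorem}
Feit's Ancestor Theorem \cite[Theorem 4.1]{Feit} was not needed above, but it follows in the same way. We make explicit that its second cover is taken relative to the products already covered.

\begin{corollary}
Let $A$ be any Ancestor Set at step (2) of the first round, $PS$ its set of primes, and $RS$ the set of primes outside $Consensus(E\cup PS)$. For a positive additive cost, the minimum-cost bases are the sets $E\cup G\cup H$, where $G\subseteq PS$ has least cost subject to $Cascade(G,triples(A))$ being empty, and $H\subseteq RS$ has least cost subject to $RS\subseteq Consensus(E\cup PS\cup H)$.
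\end{corollary}
\begin{proof}
The condition on $G$ says that it meets every siphon inside $A$. The condition on $H$ says that $E\cup PS\cup H$ is a basis, that is, that $H$ meets every siphon disjoint from $E\cup PS$. All primes of such a siphon lie in $RS$, by Lemma \ref{cascade}. Any other siphon $U$ disjoint from $E$ meets $A$, and then $U\cap A$ is a siphon, since the last step in the proof of Lemma \ref{contact} does not use independence. So a set $QS$ of primes is a basis exactly when it contains $E$ and the sets $QS\cap PS$ and $QS\cap RS$ satisfy the two conditions. As $E$, $PS$ and $RS$ are disjoint, the two parts are minimized separately, and no other prime is used.
\end{proof}

\subsection{A Function with Two Rounds}
Write $[ab]$ for $x_a*x_b'$, and let
\[f=[12]+[23]+[31]+[34]+[45].\]
Let $a,b,c$ range over distinct members of $\{1,2,3\}$. Then $ALL$ consists of the thirteen primes $[ab]$, $[a4]$, $[a5]$ and $[45]$. Only $[45]$ is Essential, and the entries of $triples(f)$ are
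\[([ac],[ab],[bc]),\quad([a4],[ab],[b4]),\quad([a5],[ab],[b5]),\quad([a5],[a4],0).\]
The first round records the six primes $[ab]$ as $A_1$. The second records $A_2=\{[14],[24],[34]\}$, and its cascade empties the table. Thus $Surplus=\{[15],[25],[35]\}$.

The products of $ALL$ that equal $1$ at the point $(1,0,0,0,0)$ form the siphon
\[U=\{[12],[13],[14],[15]\}.\]
Its intersection with $A_1$ is the siphon $\{[12],[13]\}$. Its intersection with $A_2$ is $\{[14]\}$, which is not a siphon. This is why Lemma \ref{contact} takes the \emph{first} set that $U$ meets.

\end{document}
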